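# The Complexity of Revising Theories with Random Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A theory revision system receives a faulty theory and some correctly answered queries, and must produce something more accurate. If the faults amount to $K$ edits out of $n$ possible ones, exhaustive search takes $n^{O(K)}$ time, and Greiner's hardness results suggest that revision is feasible only when $K$ is very small. This paper shows that when the faults are random, $K$ can be removed from the exponent.

It first considers an arbitrary Horn theory and an arbitrary distribution of queries, with a target formed by a uniformly random number of random edits of each standard type. For every fixed $\epsilon$, error $\epsilon$ is reached in time polynomial in $n$ and $K$, from $\mathrm{poly}(K)\log n$ labeled queries. The reviser can also compete, under arbitrary labels, with almost every revision at once. The paper then considers an arbitrary target program of which only one randomly damaged copy is available. Here too error $\epsilon$ is reached in polynomial time, provided that the correct answer remains the most likely one, by a fixed margin, under slightly heavier damage.

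Both revisers return a weighted vote of revised theories. Under cryptographic assumptions, the exponents of both running times are optimal up to constant factors, and the first vote cannot be replaced by a single revision.

**Keywords:** theory revision, computational learning theory, average-case complexity, agnostic learning

## 1 Introduction

A large rule base is seldom entirely right. Rules are mistyped or left out, and the domain changes after deployment. *Theory revision* uses labeled queries to repair such a theory, by adding and deleting rules and antecedents.

Greiner [Gre99] gave the basic analysis of this task. He showed that the number of labeled queries needed grows with the number $K$ of edits, and only logarithmically with the size of the theory. He also showed that finding the best revision is NP-hard in nearly every variant, and often hard to approximate. The one general method that survives is enumeration, for constant $K$. He closed by suggesting that stochastic methods, or other representations, might do better.

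Implemented systems are commonly tested on faults planted at random [WP93, KFS94, RM95], and worst-case hardness says nothing about such faults. Can a large number of random faults be repaired efficiently, with no restriction on the theory or on the queries?

Section 2 formalizes this question in its two natural directions. In a *random revision*, the initial theory is arbitrary and the target has drifted away from it. In a *random corruption*, the target is arbitrary and the initial theory is a damaged copy. Section 3 recalls how many samples are needed to fit a weighted vote of theories. Section 4 contains the results:

- **Random revisions of every Horn theory can be learned in polynomial time, to any fixed accuracy** (Theorem 2). The theory may be deep and recursive, and it need not be accurate. It may be first-order, given a derivation oracle. The number of edits of each type must itself be spread out, for example uniformly between $0$ and a budget.
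- **A randomly corrupted program can be repaired in polynomial time, to any fixed accuracy, if the plurality vote of many slightly more corrupted copies would be correct by a fixed margin** (Theorem 3). The reviser needs only one copy, and the program need not be Horn.
- **The exponents are optimal** (Theorems 4 and 5). Under cryptographic assumptions, the first result also fails if the number of edits is fixed, if negation is allowed, or if a single revision must be returned.

Both algorithms treat the answer to a query as a function of the *edits*. As a function of the query, the answer can be any circuit. As a function of random edits to a Horn theory, it is on average close to a polynomial of bounded degree. The terms of this polynomial can be estimated by running revised theories, and their weights are the same for all queries, so the weights can be learned. For corruptions, the reviser first smooths the answer by adding damage of its own. A bounded-degree correction then cancels the effect of the particular damage it was handed.

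The proofs are in the appendix.

**Related Results:** Earlier **analyses of revision** bound the sample size [Moo94, Gre99] or prove worst-case hardness [Gre99, AK98]. Argamon-Engelson and Koppel [AK98] find a tractable case, in which a component may be disabled on any chosen set of examples, and leave convergence to the target open. The closest model to ours is that of Koppel, Feldman and Segre [KFS94], who give each component an independent probability of being flawed. They prove convergence on the training examples, and report accuracy on new examples experimentally. Goldsmith, Sloan, Szörényi and Turán [GSST04, GS05] give efficient revisers for restricted formulas or restricted edits, using membership and equivalence queries. We know of no earlier reviser for unrestricted Horn theories that provably generalizes from passive examples in time $n^{o(K)}$.

**Average-case learning**, with a random target, goes back to Blum, Furst, Kearns and Lipton [BFKL93]. Our order of quantifiers is that of Daniely, Srebro and Vardi [DSV23], who learn random neural networks of constant depth to any fixed accuracy. They approximate the target by a low-degree polynomial in its input, which is not possible for general Horn theories. Karchmer [Kar24] also works with the evaluation rule of a class, and requires a cheap communication protocol for it. Horn theories can compute inner products, so they have no such protocol in general.

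Several **analytic tools** are borrowed. Learning by low-degree approximation is due to Linial, Mansour and Nisan [LMN93], with the agnostic version in [KKMS08] and the smoothing step that we use in [FKV17]. Bshouty and Tamon [BT96] applied it to functions that are monotone in their input. Our influence bound is a discrete form of Russo's formula [Rus81], and averaging over the density to make influence small is an idea of Dinur and Safra [DS05]. Adding noise in order to cancel noise resembles simulation-extrapolation [CS94]. The polynomial in Lemma 2 is of the kind used for approximate inclusion-exclusion [LN90, KLS96]. The lower bounds draw on Talagrand's random monotone formulas [Tal96], Marx's use of colors in monotone circuits [Mar13], and secret sharing [Sha79].

## 2 Framework

As in [Gre99], a theory $T$ is a finite set of Horn clauses. It answers a query $q$ with $T(q)=\texttt{Yes}$ if $T\models q$, and with `No` otherwise. Queries may be atoms or clauses. They are drawn from an arbitrary unknown distribution $\mathcal D$ and labeled by a target $O$, which may be stochastic. The error of a hypothesis $h$ is $\mathrm{Err}(h)=\Pr[h(q)\ne O(q)]$.

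We count a derivation, or an arithmetic operation, as one step. Propositional derivations take linear time, so no oracle is needed for them.

### 2.1 Random Revisions

Fix an initial theory $T_0$ and a set $E=E_1\cup E_2\cup E_3\cup E_4$ of $n\ge2$ permitted edits:

- an edit in $E_1$ adds a rule;
- an edit in $E_2$ deletes an antecedent from a rule of $T_0$;
- an edit in $E_3$ deletes a rule of $T_0$;
- an edit in $E_4$ adds an antecedent to a rule of $T_0$.

Empty types are ignored. For $W\subseteq E$, let $T[W]$ be the result of making all the edits in $W$. Deletions refer to the original occurrences in $T_0$, so the order is immaterial. If added rules and literals have bounded size, then $n$ is polynomial in the sizes of $T_0$ and the language.

We use only one property of Horn theories:

> **Monotonicity.** Putting an edit from $E_1\cup E_2$ into $W$ never changes an answer from `Yes` to `No`. Putting in an edit from $E_3\cup E_4$ never changes one from `No` to `Yes`.

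**Definition 1.** For each type $j$, let $\mu_j$ be a distribution on $E_j$, and let $\pi_j$ be a distribution on $\{0,\dots,K\}$, where $K\ge1$. A *random revision* is drawn by choosing independent counts $k_j\sim\pi_j$, and then $k_j$ independent edits from each $\mu_j$. We write $s$ for the resulting list of edits, and $T_s$ for $T[W]$, where $W$ is the set of entries of $s$. The *concentration* of the counts is
$$\alpha=\max\Big\{1,\ \sum_j\max_k k\,\pi_j(k)\Big\}.$$

Greiner's revision spaces give each type of edit its own budget. If each count is uniform between $0$ and its budget, then $\alpha\le4$, however large the budgets are. If a count is always exactly $K$, then $\alpha\ge K$.

The reviser knows $T_0$, $E$, $K$ and $\alpha$, and can sample from each $\mu_j$. The distribution $\mathcal D$ may depend on all of these, but it is fixed before $s$ is drawn.

### 2.2 Random Corruptions

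Now let $W\mapsto T[W]$ be *any* known map from $\{0,1\}^n$ to programs, with answers in any countable set $\mathcal A$. For example, the bits may say which candidate rules are present in a logic program with negation. Answers may be binding lists, and a timeout may count as an answer.

The target is $O=T[W^*]$ for an arbitrary unknown $W^*$. The *damage* flips each bit $e$ independently with some probability $p_e$, giving a string $W_0$. The reviser receives $W_0$ and a bound $K\ge\max\{1,\sum_ep_e\}$. Again $\mathcal D$ is fixed before the damage occurs.

The reviser also has a *probe* $\mathcal N$. This is a known noise process that flips each bit independently, with a probability at most $1/2$ that may depend on the position and on its current value. The probe has *strength* $\eta\in(0,1]$ if, for each $e$, it flips the value $W^*_e$ with probability at least $\eta p_e$. A reviser that knows the rates at which components are lost and gained can use $\eta$ times those rates, provided these are at most $1/2$. Upper bounds on the rates serve as well.

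**Definition 2.** Let $A_q(a)$ be the probability that $T[\mathcal N(W_0)]$ gives the answer $a$ to $q$, taken over both the damage and the probe. The query $q$ is *$\gamma$-robust* if
$$A_q(O(q))\ge A_q(a)+\gamma\qquad\text{for every }a\ne O(q).$$

The reviser cannot sample from $A_q$. Every program that it produces by probing $W_0$ starts from the same damage.

## 3 Sample Complexity

We code answers as unit vectors. For random revisions, `Yes` and `No` are the numbers $+1$ and $-1$. For random corruptions, answers are the standard basis vectors of $\mathbb R^{\mathcal A}$. Given a *pool* of theories $H_1,\dots,H_N$ and weights $w\in\mathbb R^N$, the corresponding *vote* is
$$v_w(q)=\sum_i w_iH_i(q).$$
Weights may be negative. The cost of fitting a vote is governed by $\|w\|_1$.

**Theorem 1 (from [KW97, CL06]).** *Suppose each labeled query defines a convex loss on $\{w:\|w\|_1\le B\}$, with subgradients whose entries are at most $\Gamma$ in absolute value. Let $\mathrm{Loss}(w)$ be its expectation. From $m$ labeled queries, using $m$ subgradients and $O(Nm)$ further operations, the exponentiated gradient method computes $\bar w$ with*
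$$\mathbb E\,\mathrm{Loss}(\bar w)\le\min_{\|w\|_1\le B}\mathrm{Loss}(w)+B\Gamma\sqrt{2\ln(2N)/m}.$$

Our pools are random samples, and the following fact lets us argue about averages instead.

**Observation 1.** *Let $\mathcal P_1,\mathcal P_2,\dots$ be finitely many distributions over theories, and let $\varphi_i(q)$ be the mean answer under $\mathcal P_i$. Form a pool from $M$ independent samples of each $\mathcal P_i$. Fix coefficients with $\sum_i|c_i|\le B$, and give each sample of $\mathcal P_i$ the weight $c_i/M$. At every $q$, this vote has mean $\sum_ic_i\varphi_i(q)$ and mean squared deviation at most $B^2/M$.*

It remains to find $n^{O(1)}$ distributions, up to factors polynomial in $K$, whose mean answers can be combined to approximate the target with $B=K^{O(1)}$. The sample size is then $K^{O(1)}\log n$. It depends on the size of the theory only through $\log n$, as in Greiner's bound for exhaustive search.

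## 4 Computational Complexity

### 4.1 Random Revisions of Horn Theories

The reviser has a parameter $d$, its *lookahead*. It considers every $R\subseteq E$ with $|R|\le d$ and every $k'\in\{0,\dots,K\}^4$. For each pair it samples $M$ theories, each formed by making the edits in $R$ together with $k'_j$ random edits of each type $j$. It then fits a vote over this pool by Theorem 1, and answers `Yes` when the vote exceeds a threshold.

**Theorem 2.** *Let $0<\epsilon\le1/2$. For every Horn theory $T_0$, every random revision as in Definition 1, and every $\mathcal D$, the following hold.*

*(a) With $d=O(\alpha/\epsilon)$: if the target is the random theory $T_s$, then the reviser's expected error is at most $\epsilon$.*

*(b) With $d=O((\alpha/\epsilon)\log(1/\epsilon))$: there is a function $\Delta(s)\ge0$, independent of the target, with $\mathbb E_s\Delta(s)\le\epsilon$, such that for every target the reviser's hypothesis $h$ satisfies*
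$$\mathbb E\,\mathrm{Err}(h)\le\min_s\big[\mathrm{Err}(T_s)+\Delta(s)\big].$$

*In both cases the reviser uses $(2K)^{O(d)}\log n$ labeled queries and $(nK)^{O(d)}$ steps.*

Part (b) addresses Greiner's objective of matching the best revision when no revision need be perfect. Applying it with $\epsilon\delta$ in place of $\epsilon$, Markov's inequality gives:

**Corollary 2.1.** *Let each count be uniform between $0$ and its budget, and fix $\epsilon,\delta>0$. For every $T_0$ and $\mathcal D$, there is a set of exceptional revisions, of probability at most $\delta$, with the following property. For every target, the reviser's expected error is within $\epsilon$ of that of the best non-exceptional revision. It takes $\mathrm{poly}(n,K)$ steps and $\mathrm{poly}(K)\log n$ labeled queries.*

The exceptional set is fixed before the labels are chosen. The labels may single out one revision among exponentially many, which trying revisions at random would not find.

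### 4.2 Random Corruptions of Arbitrary Programs

Here the pool contains $M$ samples of $T[\mathcal N(W_0\oplus R)]$ for each set $R$ of at most $d$ positions, where $W_0\oplus R$ is $W_0$ with those positions flipped. The reviser fits a vote and returns an answer of greatest total weight. An answer that no member of the pool gives has weight $0$.

**Theorem 3.** *Let $0<\epsilon\le1/2$ and $0<\gamma\le1$, and let the probe have strength $\eta$. Let $\beta$ be the probability that a query is not $\gamma$-robust. With*
$$d=O\Big(\frac1\eta\log\frac1{\epsilon\gamma}\Big),$$
*the reviser's expected error is at most $(1+1/\gamma)\beta+\epsilon$. It uses $(Kd/\epsilon)^{O(d)}\log n$ labeled queries and $(nKd/\epsilon)^{O(d)}$ steps.*

Suppose, for instance, that each query is answered correctly with probability $0.51$ after the damage and the probe. The copy in hand may then be wrong on nearly half of the queries. Yet its error can be reduced to any fixed $\epsilon$ in polynomial time, whatever the number of faults.

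When the only faults are lost rules, no majority is needed.

**Corollary 3.1.** *Suppose the target is a Horn theory, and both the damage and the probe only delete rules. Let $\beta$ be the probability of a query with $O(q)=\texttt{Yes}$ and $A_q(\texttt{Yes})<\gamma$. Then expected error $2\beta+\epsilon$ can be reached within the bounds of Theorem 3.*

### 4.3 Lower Bounds

Theorems 2 and 3 are unconditional. Lower bounds against revisers with unrestricted output call for cryptographic assumptions. The first one follows from the existence of exponentially secure pseudorandom functions.

**Assumption A.** There are a constant $c>0$ and a polynomial-time predicate $F_z(x)$, with $z,x\in\{0,1\}^\lambda$, such that the following holds for all large $\lambda$. Given uniformly random examples $\langle x,F_z(x)\rangle$ for a uniformly random key $z$, no algorithm running in time $2^{c\lambda}$ predicts $F_z$ at a fresh random point with probability at least $3/4$.

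In the next theorem, $n$ grows while the other parameters stay fixed. The theories are propositional and have size $O(n\log n)$. The reviser may return any hypothesis, and its running time includes answering one query.

**Theorem 4.** *Under Assumption A, no reviser has expected error at most $\epsilon$ and running time $O(n^{cr/2})$ in any of the following situations, provided $r\ge4/c$.*

*(a) Random revisions of Horn theories, where every edit adds a fact and the count is uniform on $\{K-J+1,\dots,K\}$. Here $1\le J\le K+1$, $\epsilon\le1/50$, and*
$$r=\Big\lfloor\frac{K}{2\lceil50\epsilon J\rceil}\Big\rfloor=\Theta(\min\{K,\alpha/\epsilon\}).$$

*(b) The same edits, with the count uniform on $\{0,\dots,K\}$, for non-recursive programs with negation as failure. Here $\epsilon\le1/50$ and $r=\lfloor K/2\rfloor$.*

*(c) Random corruptions of Horn theories, where the probe has strength $\eta\le1/10$ and every query is $\frac12$-robust. Here $\epsilon$ is below an absolute constant, $K$ is suitably chosen, and $r=\Theta(\eta^{-1}\log(1/\epsilon))$.*

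Together with exhaustive search, this determines the following exponents, once they exceed an absolute constant.

| Situation | Time to reach error $\epsilon$ |
|---|---|
| Horn theory, exactly $K$ random edits | $n^{\Theta(K)}$ |
| Horn theory, count uniform on the $J$ values ending at $K$ | $n^{\Theta(\min\{K,\ K/(\epsilon J)\})}$ |
| Horn theory, counts uniform on $0,\dots,K$ | $n^{\Theta(\min\{K,\ 1/\epsilon\})}$ |
| Negation allowed, counts uniform on $0,\dots,K$ | $n^{\Theta(K)}$ |
| Corrupted program, all queries $\frac12$-robust, $K$ unrestricted | $n^{\Theta(\eta^{-1}\log(1/\epsilon))}$ |

The remaining results use local pseudorandom generators of polynomial stretch [Gol00, App13, DV21].

**Assumption B.** For every integer $t\ge1$, there are a constant $\ell$ and maps $G:\{0,1\}^K\to\{0,1\}^{K^{t+1}}$, with each output depending on $\ell$ inputs, such that polynomial-size circuits distinguish $G(z)$ from a uniform string only with advantage $o(1)$.

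**Theorem 5.** *Under Assumption B, for every integer $t\ge1$ there is an $\epsilon>0$ with the following property. Consider random revisions of propositional Horn theories, with $n=2K$ and the count uniform on $\{0,\dots,K\}$. No polynomial-time reviser has expected error at most $\epsilon$ if it either*

*(a) uses at most $K^t$ labeled queries, or*

*(b) always returns a theory $T[W]$ with $W\subseteq E$.*

Thus the exponent of $K$ in the sample size must grow as $\epsilon$ shrinks, and an efficient reviser must leave the revision space.

### 4.4 Comments

**Other monotonic systems:** The proof of Theorem 2 uses nothing but Monotonicity. It therefore covers adding and deleting axioms in any monotonic logic, productions in a context-free grammar, transitions in a nondeterministic automaton, and tuples under a Datalog view.

**Hill-climbing:** Like a hill-climber, the reviser enumerates only a bounded number of edits at a time. Unlike a hill-climber, it completes each candidate with random edits before running it. This matters. A Horn theory can answer `No` to everything until $K/4$ new facts are present, and then all its near neighbors behave identically.

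**Dependent queries:** Suppose the query distribution depends on $s$, but never exceeds $\kappa$ times a fixed $\mathcal D$. The proof of Theorem 2(b) then applies with $\kappa\Delta(s)$ in place of $\Delta(s)$.

## 5 Conclusion

Worst-case analysis ties the feasibility of theory revision to the number of faults. For random faults the exponent depends on other quantities: how concentrated the number of edits is, or how much further damage the answers could withstand. When these are favorable, any number of faults can be repaired in polynomial time, to any fixed accuracy, with a sample logarithmic in the number of possible edits. This holds even for classes of theories that are cryptographically hard to learn from scratch [KV94].

These results are consistent with Greiner's, because they are average-case and the hypothesis is a vote. Theorems 4 and 5 show that, under their assumptions, neither relaxation suffices alone.

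## A Proofs

**Theorem 1** *(fitting a vote).*

**Proof:** The ball is the convex hull of its $2N$ vertices. Run the exponentially weighted forecaster on these vertices, and let $w_t$ be its weighted average in round $t$. Use the linear loss $\langle g_t,\cdot\rangle$, where $g_t$ is a subgradient of the $t$-th loss at $w_t$. These losses lie in $[-B\Gamma,B\Gamma]$, so [CL06, Theorem 2.2] gives
$$\sum_{t\le m}\langle g_t,w_t-w\rangle\le B\Gamma\sqrt{2m\ln(2N)}$$
for every $w$ in the ball. By convexity, the same bound holds for the differences of the original losses. Since $w_t$ is independent of the $t$-th example, taking expectations and applying Jensen's inequality proves the claim for $\bar w=\frac1m\sum_tw_t$. □ (Theorem 1)

**Observation 1** *(sampling the pool).*

**Proof:** The samples are independent unit vectors. The mean is as stated, and the mean squared deviation is at most $\sum_ic_i^2/M\le B^2/M$. □ (Observation 1)

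**Theorem 2** *(random revisions can be learned with lookahead $O(\alpha/\epsilon)$, or $O((\alpha/\epsilon)\log(1/\epsilon))$ in the agnostic case).*

**Proof:** Fix a query $q$ and a vector $k$ of counts. The entries of $s$ are then independent, and $f(s)=T_s(q)\in\{\pm1\}$ is a function on a finite product space. For a set $U$ of positions in the list, let
$$f^U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,\mathbb E[f\mid s_V].\tag{1}$$
We use three standard facts about this decomposition [OD14, Chapter 8].

1. The $f^U$ are orthogonal and sum to $f$. Hence $\sum_U\|f^U\|_2^2=1$.
2. The total influence $I(q,k)=\sum_U|U|\,\|f^U\|_2^2$ equals $\sum_i\mathbb E\,\mathrm{Var}_{s_i}f$.
3. The function $f_\theta=\sum_U(1-\theta)^{|U|}f^U$ is the average of $f$ after each entry is redrawn with probability $\theta$. Hence $|f_\theta|\le1$.

**Lemma 1.** *For every $q$, we have $\mathbb E_k\,I(q,k)\le4\alpha$.*

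*Proof.* Let $\xi(k)$ be the probability that $T_s(q)=\texttt{Yes}$, given the counts $k$. Let $i$ be a position of type $j$, and let $s^-$ be $s$ with that entry removed. Then $s^-$ is a random list with counts $k-\mathbf 1_j$, and it does not depend on $s_i$. A variance is at most the mean squared distance from any constant, so
$$\mathbb E\,\mathrm{Var}_{s_i}f\le\mathbb E\big(T_s(q)-T_{s^-}(q)\big)^2=4\,|\xi(k)-\xi(k-\mathbf 1_j)|.$$
The equality holds because, by Monotonicity, the two answers can differ in only one direction. Therefore
$$I(q,k)\le4\sum_{j:\,k_j\ge1}k_j\,|\xi(k)-\xi(k-\mathbf 1_j)|.$$

Fix $j$ and the other counts. The function $\xi$ is monotone in $k_j$ and takes values in $[0,1]$, so its absolute increments sum to at most $1$. The counts are independent, so the average of the $j$-th summand over $k_j$ is at most $\max_{k_j}k_j\pi_j(k_j)$. Summing over $j$ proves the lemma. □

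*Approximation.* For $0\le\theta<1$, define
$$P_s(q)=\sum_{|U|\le d}(1-\theta)^{|U|}f^U(s).$$
If $\theta=0$, then $\|f-P\|_2^2=\sum_{|U|>d}\|f^U\|_2^2\le I(q,k)/d$. Averaging over the counts as well,
$$\mathbb E_s\big(T_s(q)-P_s(q)\big)^2\le4\alpha/d.\tag{2}$$

For general $\theta$, since $f=\pm1$ and $|f_\theta|\le1$,
$$\|f-f_\theta\|_1=\mathbb E[1-ff_\theta]=\sum_U\big(1-(1-\theta)^{|U|}\big)\|f^U\|_2^2\le\theta\,I(q,k).$$
Also $\|f_\theta-P\|_2\le e^{-\theta d}$. Hence
$$\mathbb E_s\,|T_s(q)-P_s(q)|\le4\alpha\theta+e^{-\theta d}.\tag{3}$$
Both (2) and (3) hold for each $q$, and so also on average over $\mathcal D$.

*The approximation is nearly a vote.* Let $\varphi_{R,k'}(q)$ be the mean answer after making the edits in $R$ together with $k'_j$ random edits of each type $j$. Then
$$\mathbb E[f\mid s_V]=\varphi_{R,k'}(q),$$
where $R$ is the set of entries of $s_V$, and $k'$ counts the positions outside $V$.

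By (1), $P_s(q)$ is therefore a linear combination of the $\varphi_{R,k'}(q)$ with $|R|\le d$. Its coefficients depend on $s$ but *not on $q$*. The list has at most $4K$ entries, so the absolute values of the coefficients sum to at most
$$\sum_{i\le d}\binom{4K}{i}2^i\le(8K+1)^d=:B.$$
Take $M=\lceil(3B/\epsilon)^2\rceil$. By Observation 1, for each $s$ there is a vote $V_s$, of total absolute weight at most $B$, whose mean at every $q$ is $P_s(q)$ and whose variance is at most $\epsilon^2/9$.

*(a)* Take $\theta=0$ and $d=\lceil12\alpha/\epsilon\rceil$. For a label $y$, use the loss $(1-yv)_+^2$, where $x_+=\max\{x,0\}$. We may take $\Gamma=2(1+B)$. Choose $m$ so that the last term in Theorem 1 is at most $\epsilon/3$, and answer `Yes` when the vote is positive.

Every mistake has loss at least $1$. When $y=T_s(q)$, the loss of $V_s$ is at most $(T_s(q)-V_s(q))^2$. By (2), its expectation is at most $\epsilon/3+\epsilon^2/9$. Apply Theorem 1 conditionally on $s$ and the pool. The expected error is at most $\epsilon/3+\epsilon^2/9+\epsilon/3\le\epsilon$.

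*(b)* Take $\theta=\epsilon/(8\alpha)$ and $d=\lceil\theta^{-1}\ln(2/\epsilon)\rceil$, so that the right side of (3) is at most $\epsilon$. Use the loss $\frac12(1-yv)_+$, and again make the last term in Theorem 1 at most $\epsilon/3$. Draw one threshold uniformly from $[-1,1]$. The probability of a mistake is then at most the loss.

For every label $y$, the loss of $V_s$ is at most
$$\mathbf 1[T_s(q)\ne y]+\tfrac12|T_s(q)-V_s(q)|.$$
So for every target and every $s$, we have $\mathbb E\,\mathrm{Err}(h)\le\mathrm{Err}(T_s)+\Delta(s)$, where
$$\Delta(s)=\tfrac12\,\mathbb E_{q\sim\mathcal D}|T_s(q)-P_s(q)|+\tfrac\epsilon6+\tfrac\epsilon3.$$
This function does not involve the labels, and its mean is at most $\epsilon$.

*Resources.* We have $N\le(n+1)^d(K+1)^4M$ and $m=O(B^4\epsilon^{-2}\ln N)$. Since $d\ge1/\epsilon$, this gives $m=(2K)^{O(d)}\log n$ and $Nm=(nK)^{O(d)}$. □ (Theorem 2)

**Theorem 3** *(random corruptions can be repaired with lookahead $O(\eta^{-1}\log(1/\epsilon\gamma))$).*

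We need a polynomial that equals $1$ at $0$ and is small, relative to a slowly growing exponential, at every positive integer.

**Lemma 2.** *For integers $1\le\Lambda\le d$, let*
$$Q(x)=\prod_{i=1}^{\Lambda}\Big(1-\frac xi\Big)\prod_{i=\Lambda+1}^{d}\Big(1-\frac{x\Lambda}{i^2}\Big).$$
*Then $Q(0)=1$, all roots of $Q$ are at least $1$, and $|Q(j)|\le2^{1-\Lambda}e^{4\Lambda j/d}$ for every integer $j\ge1$.*

*Proof.* The first two claims are clear, and $Q(j)=0$ for $1\le j\le\Lambda$. Let $j>\Lambda$ and $z=\sqrt{j\Lambda}$. For $i\le\Lambda$,
$$0<\frac ji-1\le\frac ji-\frac i\Lambda=\frac i\Lambda\Big(\frac{z^2}{i^2}-1\Big).$$
Hence $|Q(j)|\le(\Lambda!/\Lambda^\Lambda)\,|\Pi|$, where $\Pi=\prod_{i\le d}(1-z^2/i^2)$. By induction, $\Lambda!/\Lambda^\Lambda\le2^{1-\Lambda}$. It remains to show that $|\Pi|\le e^{4z^2/d}$.

Suppose $z^2\le d^2/2$. Euler's product for the sine, and the bound $1/(1-x)\le e^{2x}$ on $[0,\frac12]$, give
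$$|\Pi|=\Big|\frac{\sin\pi z}{\pi z}\Big|\prod_{i>d}\Big(1-\frac{z^2}{i^2}\Big)^{-1}\le e^{2z^2/d}.$$
Otherwise put $x=2z^2/d^2>1$. Each factor of $\Pi$ has absolute value at most $2z^2/i^2$. Since $d!\ge(d/e)^d$,
$$|\Pi|\le(e^2x)^d\le e^{2xd}=e^{4z^2/d}.\qquad\square$$

**Proof of Theorem 3:** Set $\Lambda=\lceil\log_2(16/(\epsilon\gamma))\rceil$ and $d=\lceil24\Lambda/\eta\rceil$. Let $X=W_0\oplus W^*$ and $Y=\mathcal N(W_0)\oplus W^*$. The pairs $(X_e,Y_e)$ are independent of one another.

*The probe weakens each correlation.* Fix $e$ with $0<p<1$, where $p=p_e$. Write
$$\sigma=\Pr[Y_e=1\mid X_e=0],\qquad\sigma'=\Pr[Y_e=0\mid X_e=1],$$
so that $\eta p\le\sigma\le1/2$. Then
$$\mathrm{Var}\,\mathbb E[Y_e\mid X_e]=p(1-p)(1-\sigma-\sigma')^2\le p(1-p),$$
$$\mathbb E\,\mathrm{Var}[Y_e\mid X_e]\ge(1-p)\sigma(1-\sigma)\ge p(1-p)\eta/2.$$
Let $\rho_e$ be the correlation of $X_e$ and $Y_e$. Its square is the first of these quantities divided by their sum. Thus
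$$|\rho_e|\le(1+\eta/2)^{-1/2}\le e^{-\eta/6}.\tag{4}$$

Let $\chi_e$ and $\psi_e$ be $X_e$ and $Y_e$ normalized to mean $0$ and variance $1$, whenever these variables are not constant. We have $\mathbb E[\psi_e\mid X_e]=\rho_e\chi_e$ if $X_e$ is not constant, and $\mathbb E[\psi_e\mid X_e]=0$ if it is.

Fix $q$. For each answer $a$, expand the indicator of the event $T[W^*\oplus Y](q)=a$ in the orthonormal basis of products $\prod_{e\in U}\psi_e$. Call the coefficients $c_{a,U}$. Then $c_{a,\emptyset}=A_q(a)$, and Parseval's identity gives $\sum_{a,U}c_{a,U}^2=1$. The conditional probability of the answer $a$, given the damage, is
$$g_a(X)=\sum_Uc_{a,U}\prod_{e\in U}\rho_e\chi_e,$$
where $U$ now ranges over sets of positions with $0<p_e<1$.

*Cancelling the damage.* On functions of $X$, define
$$(Lg)(X)=\sum_{e:\,X_e=0}p_e\big(g(X)-g(X\oplus e)\big)+\sum_{e:\,X_e=1}(1-p_e)\big(g(X)-g(X\oplus e)\big).$$
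The term for $e$ is $g$ minus its average over $X_e$. Consequently $L$ multiplies $\prod_{e\in U}\chi_e$ by $|U|$.

Let $Z_X(q)$ be the vector with entries $(Q(L)g_a)(X)$. By $Q(0)=1$, orthonormality, (4) and Lemma 2,
$$\mathbb E_X\|Z_X(q)-A_q\|_2^2\le\sup_{j\ge1}\big(Q(j)e^{-\eta j/6}\big)^2\le(2^{1-\Lambda})^2\le(\epsilon\gamma/8)^2.\tag{5}$$

*The correction is nearly a vote.* The operator $Q(L)$ is a product of $d$ factors $1-L/x$, each with $x\ge1$. One factor, evaluated at a point $X'$, combines the values at $X'$ and its neighbors with total absolute weight at most $1+2(K+|X'|)$.

So $Z_X(q)$ is a linear combination of the vectors $(g_a(X\oplus R))_a$ with $|R|\le d$. The coefficients do not depend on $q$, and their absolute values sum to at most $(1+2(K+|X|+d))^d$. Moreover, $(g_a(X\oplus R))_a$ is exactly the mean answer of $T[\mathcal N(W_0\oplus R)]$, which the reviser can sample without knowing $X$.

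Let $B=(1+2(K+4K/\epsilon+d))^d$ and $M=\lceil(8B/(\epsilon\gamma))^2\rceil$. By Markov's inequality, $|X|\le4K/\epsilon$ except with probability at most $\epsilon/4$. For each such $X$, Observation 1 gives a vote $V_X$, of total absolute weight at most $B$, with
$$\mathbb E\|V_X(q)-Z_X(q)\|_2\le\epsilon\gamma/8.\tag{6}$$

*Fitting.* For a vote $v$ and a label $y$, use the convex loss
$$\sup_{a\ne y}\Big(1-\frac{v_y-v_a}{\gamma}\Big)_+.$$
It is at least $1$ whenever the answer returned is wrong. It is $(2/\gamma)$-Lipschitz in $v$, and we may take $\Gamma=1/\gamma$. At $v=A_q$ it is $0$ if $q$ is $\gamma$-robust, and at most $1+1/\gamma$ otherwise.

Choose $m$ so that the last term in Theorem 1 is at most $\epsilon/4$. Apply that theorem conditionally on $X$ and the pool, and bound the error by $1$ when $|X|>4K/\epsilon$. By (5) and (6), the expected error is at most
$$\frac\epsilon4+\Big(1+\frac1\gamma\Big)\beta+\frac2\gamma\Big(\frac{\epsilon\gamma}8+\frac{\epsilon\gamma}8\Big)+\frac\epsilon4=\Big(1+\frac1\gamma\Big)\beta+\epsilon.$$
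Finally, $N\le(n+1)^dM$, $m=O(B^2(\epsilon\gamma)^{-2}\ln N)$ and $1/\gamma\le2^d$. These give the stated resources. □ (Theorem 3)

**Corollary 3.1** *(lost rules).*

**Proof:** Add the constant hypothesis `Yes` to the pool, and increase $B$ by $1$. Give this hypothesis weight $1-\gamma$ in the comparison vote. The vector being approximated now has
$$v_{\texttt{Yes}}-v_{\texttt{No}}=2A_q(\texttt{Yes})-\gamma.$$
If $O(q)=\texttt{No}$, then $A_q(\texttt{Yes})=0$ and the loss is $0$. If $O(q)=\texttt{Yes}$, the loss is $0$ when $A_q(\texttt{Yes})\ge\gamma$, and at most $2$ otherwise. The rest of the proof is unchanged. □ (Corollary 3.1)

**Theorem 4** *(the exponents are optimal under Assumption A).*

**Proof:** All three parts use one construction. There are $C$ *colors*, for a constant $C$. The edits add facts $\texttt{e}_{i,v}$, with a color $i$ and a *value* $v\in\{0,1\}^b$. Thus $n=C2^b$. Put $\lambda=rb$.

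A circuit can be written as a Horn theory with two atoms for each wire, one for each truth value, and one rule for each row of each gate's truth table. If exactly one atom of each input wire holds, then exactly the correct atom of every wire holds.

The base theory has rules by which $\texttt{e}_{i,v}$ implies an atom $\texttt{used}_i$, and sets the $b$ wires of color $i$ to $v$. For each set $R$ in a fixed family $\mathcal R$ of sets of colors, there is a separate circuit. It reads the values of the colors in $R$ and a string $x\in\{0,1\}^\lambda$. One rule derives `goal` from the output $1$ of this circuit together with $\texttt{used}_i$ for all $i\in R$. A query asks whether `goal` follows from the atoms encoding a uniformly random $x$. The theory has size $O(n\log n)$.

In each part we give an event of probability greater than $4\epsilon$. On this event the target is $F_z$, for a uniform key $z$ that is independent of the reviser's initial input, and that input can be sampled without knowing $z$. The reviser's error, conditioned on the event, is below $1/4$. Running the reviser therefore predicts $F_z$ with probability above $3/4$.

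Including the construction and the derivations, this takes time
$$n^{cr/2+1}\,\mathrm{poly}(b)\le2^{3c\lambda/4}\,\mathrm{poly}(\lambda),$$
since $r\ge4/c$. This contradicts Assumption A.

*(a)* Take $C=K^2$, and draw edits uniformly. Each $R\in\mathcal R$ has $r$ colors. Its circuit computes $F_z(x)$, where $z$ is the concatenation of their values.

Let $u=\lceil50\epsilon J\rceil$, so that $u\le J$ and $2ru\le K$. For $K-u<k\le K$,
$$1\ge\binom kr\Big/\binom Kr=\prod_{i=0}^{r-1}\Big(1-\frac{K-k}{K-i}\Big)\ge1-\frac{r(u-1)}{K-r+1}\ge\frac12.$$
Include each $r$-set in $\mathcal R$ independently with probability $1/\big(2\binom Kr\big)$. For such a $k$, the number of members inside a given set of $k$ colors is binomial with mean $\nu\in[\frac14,\frac12]$. It equals $1$ with probability at least $\nu(1-\nu)\ge3/16$.

Consider the event that $k>K-u$, that the edits have distinct colors, and that exactly one member of $\mathcal R$ lies within those colors. The colors are distinct with probability at least $1/2$. So for some fixed $\mathcal R$, the event has probability at least
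$$\frac uJ\cdot\frac12\cdot\frac3{16}\ge\frac{150\,\epsilon}{32}>4\epsilon.$$
The event depends only on the count and the colors. Conditioned on it, exactly one rule for `goal` is enabled, and its key is uniform.

*(b)* Use the same colors and circuits, with $\mathcal R$ consisting of all $r$-sets. To the rule for $R$, add the antecedent $\texttt{not}(\texttt{used}_i)$ for each $i\notin R$ with $i<\max R$.

With probability at least $1/4>4\epsilon$, there are at least $r$ edits and their colors are distinct. Then only the rule for the $r$ smallest colors used is enabled, and its key is uniform.

*(c)* Let $\Lambda=\frac1{192}\ln\frac1{61\epsilon}$, and take $\epsilon$ small enough that $\Lambda\ge6$. Set
$$C=2\lceil\Lambda/\eta^2\rceil,\qquad r=\lceil\eta C/2\rceil,\qquad D=C/2-r.$$
Then $12\le\eta^2C\le3\Lambda$ and $r=\Theta(\Lambda/\eta)$. Also $2r\le\min\{C/8,\,2\eta C\}$.

Identify the values with $GF(2^b)$, and the colors with distinct elements of this field. Choose a uniformly random polynomial $P$ of degree below $D$, and let $z$ consist of its top $r$ coefficients. The target contains the facts $\texttt{e}_{i,P(i)}$. Let $\mathcal R$ consist of all $D$-sets. Each circuit interpolates $P$ and computes $F_z(x)$, so any $D$ of the target's facts suffice to answer every query correctly.

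The damage deletes each of these facts with probability $1/2$, so $K=C/2$. The probe deletes each remaining fact with probability $\eta/2$. Neither adds any.

After both, the expected number of facts is $C/2-\eta C/4$. By Hoeffding's inequality, fewer than $D$ remain with probability at most $e^{-\eta^2C/8}<1/4$. Hence every query is $\frac12$-robust.

For even $C$ and integers $0\le j\le C/8$, a fair binomial variable on $C$ trials is at most $C/2-j$ with probability at least $\frac1{15}e^{-16j^2/C}$ [MV08, Proposition 7.3.2]. Take $j=2r$. The damage alone leaves at most $D-r$ facts with probability at least
$$\tfrac1{15}e^{-64\eta^2C}\ge\tfrac1{15}e^{-192\Lambda}>4\epsilon.$$
On this event the surviving values are uniform and independent of $z$, because the lowest $D-r$ coefficients of $P$ are uniform. So $W_0$ can be sampled without knowing $z$. □ (Theorem 4)

**Theorem 5** *(under Assumption B, neither $K^t$ labeled queries nor a single revision suffices).*

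**Proof:** Take $G$ and $\ell$ from Assumption B. The edits, drawn uniformly, add the facts $\texttt{z}_i^0$ and $\texttt{z}_i^1$ for $i\le K$. For each output $j$ of $G$, with inputs $i_1,\dots,i_\ell$, the theory has the rules

- $\texttt{y}_j\ \texttt{:-}\ \texttt{z}_i^0,\texttt{z}_i^1$, for each $i\in\{i_1,\dots,i_\ell\}$;
- $\texttt{y}_j\ \texttt{:-}\ \texttt{z}_{i_1}^{a_1},\dots,\texttt{z}_{i_\ell}^{a_\ell}$, for each assignment $a$ on which that output is $1$.

Queries are uniform over the atoms $\texttt{y}_j$.

The *pattern* of a revision records, for each $i$, whether none, one or both of its two facts were added. Call $j$ *clean* if each of its inputs has exactly one. The pattern determines the answer for every $j$ that is not clean. Given the pattern, the superscripts of the lone facts are independent and uniform. So the answers for the clean $j$ are jointly distributed as the corresponding bits of $G(z)$.

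With probability at least $1/2$, the count $k$ is at least $K/2$. In that case $\ell$ given indices are each drawn exactly once with probability
$$k(k-1)\cdots(k-\ell+1)\,K^{-\ell}(1-\ell/K)^{k-\ell}\ge(2e)^{-\ell}(1-o(1)).$$
So for large $K$, each $j$ is clean with probability at least $\kappa=\frac14(2e)^{-\ell}$. Put $\epsilon=\kappa/4$.

Given a string $u$, a distinguisher samples a pattern. It labels each clean $j$ by $u_j$, and the others according to the pattern. It runs the reviser and tests the hypothesis on one random query. If $u=G(z)$, the simulation is exact, and a mistake occurs with probability at most $\kappa/4$.

Now let $u$ be uniform. In case (a), the test query is clean and absent from the training sample with probability at least $\kappa-1/K$. Its label is then a fresh random bit. So a mistake occurs with probability at least $\kappa/2-o(1)$.

In case (b), fix the pattern. Each of the $4^K$ theories $T[W]$ errs on each clean query independently with probability $1/2$. There are $K^{t+1}\ge K^2$ queries. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every such theory has error at least half the clean fraction, minus $\kappa/8$. So a mistake occurs with probability at least $3\kappa/8-o(1)$.

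In both cases the distinguisher has constant advantage, which contradicts Assumption B. □ (Theorem 5)
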